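# A union-bound proof of type-1 error control for conditional false discovery rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional false discovery rate (cFDR) ranks hypotheses about one trait with the help of p-values for another. Liley and Wallace (2021) convert this ranking into 'v-values', and their main theorem states that a v-value is a valid p-value. Their proof follows the standard route for results of this kind, measuring a nested union of rejection regions. We give a proof by a single union bound. Among $k$ independent null points, one has the largest score, and this forces the probability $a$ of rejection at level $\alpha$ to satisfy $a^k\le k\alpha^{k-1}$. Taking roots gives $a\le\alpha$. The argument covers both cFDR estimators and every null distribution. We also give short proofs of the two accompanying convergence theorems, and show that the published rate for the influence of a single point does not hold.

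**KEYWORDS**
conditional false discovery rate, p-value, probability integral transform, tensor power trick, type-1 error

## 1 | INTRODUCTION

An association study can often gain power from a second study of a related trait. The cFDR (Andreassen et al., 2013) does this by assigning a score to each pair of p-values, but a threshold on that score does not itself control an error rate. Liley and Wallace (2021), henceforth LW, therefore replace the score of a point by the null probability of the smallest rejection region containing it. They call this the v-value. Their main result, Theorem 3.1, states that a null v-value is at most $\alpha$ with probability at most $\alpha$.

This is an instance of the classical fact that a p-value built from a test statistic is valid even when the statistic has ties. Known proofs use nested unions (Gurevich and Vovk, 2017), quantile functions (see Angus, 1994) or randomised tie-breaking (Rüschendorf, 2009). Citing the classical fact would only move the work elsewhere, so we do not use it.

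Our main contribution is a proof of LW's theorem that needs none of these constructions. It uses independence, a union bound and the limit $k^{1/k}\to1$. As secondary contributions, we (a) prove LW's Theorems 3.3 and 3.4 in a few lines each, with explicit constants, and (b) give a counterexample to the rate in their Theorem 3.5.

We first illustrate the idea with two points. We then recall the definitions, prove the theorem and compare the proof with earlier ones. Theorem numbers match those of LW, and the secondary results are proved in the Appendix.

### 1.1 | Motivating example

Reject a point when its v-value is at most $\alpha$, and let $a$ be the null probability of rejection. Two independent null points are both rejected with probability $a^2$. When this happens, one of them is a rejected point whose region contains the other. That region has probability at most $\alpha$, so $a^2\le 2a\alpha$ and $a\le2\alpha$.

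The factor 2 is the cost of choosing which point has the larger region. With $k$ points this cost is only $k$, while the probabilities being compared are exponential in $k$. The factor therefore disappears on taking roots.

## 2 | REVIEW OF cFDR SCORES AND REGIONS

### 2.1 | Definitions

Let $(P,Q)$ be the p-values for the principal and conditional traits, and let $\mu_0$ be their joint law under the principal null hypothesis $H_0^p$. For a finite multiset $X=\{(p_i,q_i)\}_{i=1}^n$ in $[0,1]^2$, put

$$N_X(p,q)=|\{i:p_i\le p,\ q_i\le q\}|,\qquad N_X^+(q)=|\{i:p_i>1/2,\ q_i\le q\}|.$$

The unadjusted estimator is

$$\widehat{cFDR}_X(p,q)=p\,\frac{\max(1,N_X(1,q))}{\max(1,N_X(p,q))},\tag{1}$$

and the adjusted estimator multiplies this by

$$\frac{\max(1,N_X^+(q))}{\max(1,N_X(1,q)\,N_X^+(1))}.\tag{2}$$

LW's Equation (7) prints 'min' where 'max' is evidently intended. We use only that (2) is a non-negative function of these counts.

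### 2.2 | Scores and L-regions

For either estimator, define the score and the L-regions by

$$T_X(p,q)=\inf_{p\le p'\le1}\widehat{cFDR}_{X+(p',q)}(p',q),\qquad L_X(\gamma)=\{T_X\le\gamma\},\tag{3}$$

where $X+(p',q)$ is $X$ with one point added. These are LW's Equations (15) and (16), in which $T_X$ is called $\widehat{cFDRt}_X$. We write an infimum so that attainment need not be checked.

The score is non-decreasing in $p$, and it depends on $q$ only through the set $\{i:q_i\le q\}$. On each of finitely many horizontal strips it is thus a monotone function of $p$ alone. Hence $T_X$ and the L-regions are Borel measurable.

## 3 | VALIDITY OF v-VALUES

LW assume that $\mu_0$ is continuous and has full support. Neither assumption is needed.

**Theorem 3.1.** *Let $\mu_0$ be any Borel probability measure on $[0,1]^2$, let $X$ be fixed and finite, and use either estimator. For $z=(p,q)$, define*

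$$v_X(z)=\inf_{\gamma:\,z\in L_X(\gamma)}\mu_0[L_X(\gamma)].\tag{4}$$

*The infimum is attained, so it equals $\min_{\gamma:\,z\in L_X(\gamma)}\int_{L_X(\gamma)}f_0$ when $\mu_0$ has a density $f_0$. For every $\alpha\in(0,1)$,*

$$\Pr(v_X(P,Q)\le\alpha\mid H_0^p)\le\alpha.\tag{5}$$

*Proof.* We drop the subscript $X$. The smallest L-region containing $z$ is $L(T(z))$, so the infimum is attained and

$$v(z)=\mu_0\{z':T(z')\le T(z)\}.\tag{6}$$

This is a monotone function of $T(z)$, so $v$ is measurable.

Draw $Z_1,\dots,Z_k$ independently from $\mu_0$, and call $Z_j$ *top* if $T(Z_i)\le T(Z_j)$ for all $i$. At least one point is top. By (6) and independence, the conditional probability that $Z_j$ is top, given $Z_j$, is $v(Z_j)^{k-1}$. Therefore

$$\mu_0\{v\le\alpha\}^k=\Pr\big(v(Z_j)\le\alpha\text{ for all }j\big)\le\sum_{j=1}^k\Pr\big(v(Z_j)\le\alpha,\ Z_j\text{ is top}\big)\le k\alpha^{k-1}.\tag{7}$$

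Taking $k$th roots and letting $k\to\infty$ gives (5). $\square$

*Remark 3.2.* LW also note that equality holds in (5) if $\alpha=\mu_0[L_X(\gamma)]$ for some $\gamma$. This follows at once, since (4) then gives $L_X(\gamma)\subseteq\{v_X\le\alpha\}$.

### 3.1 | Asymptotic properties

The results in this section are independent of Theorem 3.1. As in LW, they concern the unadjusted estimator, and $X$ consists of $n$ independent draws from a law with joint distribution function $F$. Fix $\eta>0$ and put

$$C(p,q)=p\,\frac{F(1,q)}{F(p,q)},\qquad R=\{F\ge\eta\},\qquad \delta_n=\frac1n+\sup\left|\frac{N_X}{n}-F\right|,$$

with $C$ defined where $F>0$.

We use one external result, which LW also use. By Kiefer (1961), there is a constant $K$ such that, for all $n\ge1$ and $r>0$,

$$\Pr\big(\sqrt n\,\sup|N_X/n-F|>r\big)\le Ke^{-r^2}.$$

Thus $\delta_n=O_P(n^{-1/2})$, and $\delta_n\to0$ almost surely by the Borel–Cantelli lemma. LW's convergence theorems then follow from two deterministic bounds, proved in Appendix A.1.

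**Theorem 3.3.** *If $\delta_n\le\eta/2$, then $|\widehat{cFDR}_X-C|\le4\delta_n/\eta^2$ on $R$. If also $C$ is non-decreasing in $p$ on $R$, then $|T_X-C|\le4\delta_n/\eta^2$ on $R$.*

**Theorem 3.4.** *Make LW's standing assumption that, under $\mu_0$, $P$ is uniform and independent of $Q$. Suppose that $\partial C/\partial p\ge\kappa>0$ on $R$, and let $M(\gamma)=\{C\le\gamma\}$. If $\delta_n\le\eta/2$, then*

$$\sup_\gamma\big|\mu_0[L_X(\gamma)]-\mu_0[M(\gamma)]\big|\le\mu_0(R^c)+\frac{8\delta_n}{\kappa\eta^2}.\tag{8}$$

LW's Theorem 3.5 asserts that adding one point to $X$ changes $\mu_0[L_X(\gamma)]$ by $O(n^{-2})$, on average over $\gamma\in(0,1)$. Appendix A.2 gives an example in which the change is at least a constant multiple of $1/n$. Theorem 3.1 is unaffected.

## 4 | RELATION TO OTHER PROOFS

### 4.1 | Nested unions

The simplest earlier proof known to us is the one LW follow. A general version appears in Gurevich and Vovk (2017, Proposition 2.9 and Theorem 3.6). It needs the same preliminaries as ours, namely measurability and (6). Written in full, it then has three steps:

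1. Form $\Gamma=\{\gamma:\mu_0[L(\gamma)]\le\alpha\}$ and show that $\{v\le\alpha\}\subseteq\bigcup_{\gamma\in\Gamma}L(\gamma)$.
2. Replace this uncountable union by a countable increasing one, using the largest element of $\Gamma$ if there is one and a sequence approaching $\sup\Gamma$ otherwise.
3. Apply continuity of measure from below.

LW compress the last two steps into one equality. They cannot be justified by nesting alone. In Example 1.1 of Gurevich and Vovk (2017), nested measurable regions indexed by the countable ordinals give every outcome a p-value of zero.

Inequality (7) replaces all three steps. It takes a maximum over a finite sample, where a maximum always exists, so there is no critical threshold to locate and no case distinction. Countable additivity enters through the ordinary rule for conditioning on one of several independent variables, that is, Fubini's theorem.

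In particular, (7) does not use that scores are real numbers. Let $\preceq$ be any total preorder on a probability space with measure $\mu$, and suppose its graph is product-measurable. Then $v(z)=\mu\{z':z'\preceq z\}$ is measurable by Fubini's theorem, and (7) proves its validity without change.

### 4.2 | Quantiles, randomisation and ranks

Let $G$ be the null distribution function of the score, so that $v=G(T)$. The quantile proof constructs a generalised inverse $G^-$, shows that $G^-(U)$ has the law of $T$ for uniform $U$, and checks that $G(G^-(u))\ge u$. The randomised proof constructs a variable no larger than $G(T)$ and shows that it is uniform. Both need a preliminary lemma to handle the jumps of $G$.

Independent copies of a statistic are familiar from Monte Carlo testing (see Harrison, 2012). One can deduce (5) by proving that a rank p-value is valid and then passing to the limit with the law of large numbers. Our proof looks only at the top rank and needs neither result.

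### 4.3 | Tournaments and tensor powers

The two-point bound of Section 1.1 is a form of the tournament count behind the factor 2 for the jackknife+ (Barber et al., 2021; Angelopoulos et al., 2024, Lemma 6.4). Removing a constant by passing to a $k$-fold product and taking roots is the tensor power trick (see Tao, 2008). Neither idea is ours. We know of no earlier use of (7) to prove the validity of p-values, although so elementary an argument may be folklore.

## 5 | DISCUSSION

The validity of v-values follows from the fact that a finite sample has a largest score. The nested-union proof is already short, so the saving in length for Theorem 3.1 is modest. The simplification lies in replacing the analysis of an uncountable family of regions by one inequality about finitely many points. For the convergence theorems, several pages reduce to the two arguments in Appendix A.1.

Like the original, Theorem 3.1 concerns one v-value, computed from a fixed set $X$ and the true null law. By conditioning, it also applies when $X$ is independent of the point being tested. It does not address error in estimating $\mu_0$, or dependence between leave-one-out v-values.

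## APPENDIX

### A.1 | Convergence results

Write $\varepsilon=4\delta_n/\eta^2$.

*Proof of Theorem 3.3.* Fix $(p,q)\in R$, and set $a=F(1,q)$ and $b=F(p,q)$. Each of $\widehat{cFDR}_X(p,q)$ and $\widehat{cFDR}_{X+(p,q)}(p,q)$ has the form $pa'/b'$ with $|a'-a|\le\delta_n$ and $|b'-b|\le\delta_n$. This is because adding a point, or taking a maximum with 1, changes a count by at most 1. Since $b\ge\eta$ and $b'\ge\eta/2$,

$$\left|\frac{a'}{b'}-\frac ab\right|=\frac{|(a'-a)b-a(b'-b)|}{bb'}\le\frac{2\delta_n}{\eta^2/2}=\varepsilon.$$

Both estimates are therefore within $\varepsilon$ of $C(p,q)$, which proves the first claim.

For $p'\ge p$, the point $(p',q)$ also lies in $R$. If $C$ is non-decreasing in $p$, every term of the infimum in (3) is thus at least $C(p,q)-\varepsilon$. The term with $p'=p$ is at most $C(p,q)+\varepsilon$. $\square$

*Proof of Theorem 3.4.* By Theorem 3.3, a point of $R$ lying in exactly one of $L_X(\gamma)$ and $M(\gamma)$ satisfies $|C-\gamma|\le\varepsilon$. Each horizontal section of $R$ is an interval on which $\partial C/\partial p\ge\kappa$, so such points occupy length at most $2\varepsilon/\kappa$ in that section. Since $P$ is uniform and independent of $Q$ under $\mu_0$, their total measure is at most $2\varepsilon/\kappa$. Points outside $R$ contribute at most $\mu_0(R^c)$. $\square$

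### A.2 | Influence of a single point

Let $Q$ be uniform and independent of $P$ under both hypotheses. Let $P$ be uniform under the null and have distribution function $\sqrt p$ under the alternative, each hypothesis having probability $1/2$. Then $\mu_0$ is Lebesgue measure, and

$$F(p,q)=\frac{q(p+\sqrt p)}2,\qquad C(p,q)=\frac{2\sqrt p}{1+\sqrt p},\qquad \frac{\partial C}{\partial p}\ge\frac14,$$

so the conditions for convergence hold.

Put $X'=X+(1/2,1/2)$, $S=\min(T_X,1/2)$ and $S'=\min(T_{X'},1/2)$. Each term of the infimum in (3) is at least $p'$, so only terms with $p'<1/2$ affect $S$ and $S'$. In those terms, the new point changes nothing if $q<1/2$. If $q\ge1/2$, it leaves the denominator unchanged and adds 1 to a numerator count that was at most $n+1$. Hence $S'\ge S$ everywhere, and

$$S'\ge\min\left(\frac12,\ \frac{n+2}{n+1}\,S\right)\qquad\text{for }q\ge\frac12.\tag{A.1}$$

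On the rectangle $B=[1/49,1/25]\times[1/2,1]$, we have $F\ge2/49$ and $1/4\le C\le1/3$. By Theorem 3.3, almost surely $1/5\le S\le2/5$ on $B$ for all large $n$. For such $n$ with $n\ge3$, (A.1) gives $S'-S\ge1/(5(n+1))$ on $B$. Therefore

$$\int_0^1\big|\mu_0[L_X(\gamma)]-\mu_0[L_{X'}(\gamma)]\big|\,d\gamma\ \ge\int_0^{1/2}\mu_0\{S\le\gamma<S'\}\,d\gamma=\int(S'-S)\,d\mu_0\ \ge\frac{\mu_0(B)}{5(n+1)}.$$

This rules out the rate $O(n^{-2})$. The discrepancy arises at LW's Equation (A.41), where the increment is $p$ divided by a count of order $n$, and so has order $1/n$.
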